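# How Close Is the Average? Sharp Bounds on the ZO–FO Gap for Convex Losses with Bounded Hessian Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Farzin, Braun and Shames showed that, on strongly convex problems, the mean iterate of a Gaussian zeroth-order (ZO) method follows its first-order (FO) counterpart up to a neighbourhood. Their bound on this neighbourhood grows with the dimension $n$. We determine its worst-case size for gradient descent (GD) on $L$-smooth convex losses, with or without $L_2$ regularisation. Let $T$ bound the Hessian trace of the loss, let $\Delta$ bound the initial loss gap, and let $\tau\ge 1/L$ be the effective time horizon. For step size $h\le 1/(4L)$, $t\gtrsim hT$ directions per step and small smoothing, the worst-case squared distance between the mean ZO iterate and the GD iterate is $\Theta\big(\tfrac ht\Delta\min\{n,T\tau\}\big)$. We also find the sharp dependence on the smoothing parameter. We then show that every randomised method using $N\le10^{-5}n$ exact function values has squared bias $\Omega(\Delta\tau\min\{1,T\tau/N\})$ on some such loss, unless its variance is exponentially large in $N$. For $h=1/(4L)$, ZO-GD attains this bound whenever it is nontrivial.

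## 1 Introduction

We consider problems of the form
$$\min_{z\in\mathbb R^n}\ F(z)=f(z)+\tfrac\beta2\|z\|^2,\tag{1}$$
where $\beta\ge0$ is known and the loss $f$ is convex, smooth and bounded below. Only values of $f$ are available. We ask how closely a ZO method can reproduce, on average, the point that GD would compute.

*Motivation:* Farzin, Braun and Shames [FBS26] treat an averaged ZO method as an FO method with a bounded perturbation. Input-to-state stability (ISS) then shows that the mean iterate approaches a neighbourhood of the minimiser at the FO rate. The guarantee concerns the location of the iterate, which determines a model's predictions on new data. Its value depends on the size of the neighbourhood.

*The remaining gap:* The perturbation bounds in [FBS26, Lemmas 2–5] have a smoothing term proportional to $\mu n^{3/2}$ and a variance term proportional to $\sigma/\sqrt t$. The oracle variance $\sigma^2$ is about $n\|\nabla f\|^2$, so both terms depend on $n$. This leaves three questions. When does averaging remove the dimension? What happens without strong convexity [FBS26, Remark 8]? Could another method shrink the neighbourhood faster than the inverse square root of its budget?

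*Related work:* Gaussian ZO methods were analysed in [NS17]. Trace and effective-rank conditions give improved bounds on function values and gradient norms [YYFL23, MGN+23]; see also [PTJ26, Rev26]. These bounds do not locate the iterate in flat directions. Moreover, the ratio $\operatorname{tr}\nabla^2F/\beta$ is always at least $n$. On quadratics the mean ZO iterate equals the FO iterate [SZL+26], so the gap studied here is a nonlinear effect. Smoothing is known to push ZO methods towards flat minima [ZLT+25]. In a fixed dimension, constant-step stochastic approximation has bias of order $h$ under higher smoothness [DDB20], and can have bias of order $\sqrt h$ without it [ZHCX24]. Recent exact-value lower bounds [WZZ+26, ZZQL26] concern the objective value at the output, and do not constrain its mean.

Our proofs borrow several ideas. Subtracting the accumulated noise is a form of perturbed iterate analysis [MPP+17]. Separating a quadratic regulariser to obtain trace-dependent bounds appears for Langevin methods in [FMZ22]. Hiding a direction from an algorithm goes back to [NY83], and two-instance bias–variance inequalities are developed in [DS23]. Appendix A compares the closest results.

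*Contributions:* Under Assumptions 1 and 2 below, we prove the following.

(i) For $t\gtrsim hT$ and $n\ge4$, we determine the worst-case distance between averaged ZO-GD and GD up to universal constants (Theorems 1 and 2). The dimension enters only through $\min\{n,T\tau\}$, and $\beta=0$ is allowed.

(ii) For $\beta>0$ and $t\gtrsim T/\beta$, the ZO version of Nesterov's accelerated gradient (NAG) satisfies a dimension-free ISS estimate at the accelerated rate (Theorem 3).

(iii) We prove a lower bound for all methods with $N\le10^{-5}n$ evaluations, and match it when $h=1/(4L)$ (Theorems 4 and 5). In this range, for the error measure of Section 2.1, neither momentum nor any other device improves on the $N^{-1/2}$ decay.

*Outline:* Section 2 gives the setting and the noise estimates. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendices B and C.

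*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|X\|_{L^p}=(E\|X\|^p)^{1/p}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal positive constants. Throughout, $u\sim\mathcal N(0,I_n)$ and $1/0=\infty$.

## 2 Preliminaries

### 2.1 Losses, horizons and errors

Fix $0<L\le T\le nL$ and $\Delta>0$. A function on $\mathbb R^n$ is *admissible* if it is convex, its gradient is $L$-Lipschitz, and its Hessian has trace at most $T$ almost everywhere. When $T=nL$, the trace condition is automatic.

**Assumption 1.** The loss belongs to the class $\mathcal F$ of admissible functions with $f(0)-\inf f\le\Delta$.

GD applied to (1) is
$$z_{j+1}=cz_j-h\nabla f(z_j),\qquad z_0=0,\qquad c=1-h\beta.\tag{2}$$
If $\beta>0$, we write $z_\infty=z^*$ for the minimiser of $F$.

**Assumption 2.** The step size satisfies $0<h\le1/(4L)$. At the iteration $k$ under consideration, the *horizon* $\tau=\min\{kh,1/\beta\}$ is at least $1/L$.

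It follows that $\beta\le L$, $c\ge3/4$, $T\tau\ge1$ and $h\sum_{i<k}c^i\le\tau$.

**Definition 1.** The *directional norm* of a random vector $X$ is
$$\|X\|_{\rm dir}=\sup_{\|v\|=1}\big(E\langle v,X\rangle^2\big)^{1/2}.$$

It satisfies
$$\max\{\|EX\|^2,\ \|\operatorname{Cov}X\|\}\le\|X\|_{\rm dir}^2\le E\|X\|^2.$$
Our upper bounds use this norm. They therefore control the mean, and also any fixed linear prediction made from a single run.

### 2.2 Gaussian smoothing

For $\mu>0$, let $f_\mu(z)=Ef(z+\mu u)$ and $\delta(z,u)=(f(z+\mu u)-f(z))/\mu$. With $t$ fresh independent directions, the oracle
$$g_\mu(z)=\frac1t\sum_{l=1}^t\delta(z,u_l)\,u_l$$
uses $t+1$ evaluations and has mean $\nabla f_\mu(z)$ [NS17].

The first lemma shows that a centred step along a Gaussian direction raises an admissible function in proportion to $T$. The step length may depend arbitrarily on the direction.

**Lemma 1.** Let $\phi$ be admissible, let $x\in\mathbb R^n$, and put $D(v)=\phi(x+v)-\phi(x)-\langle\nabla\phi(x),v\rangle$.

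(i) For $s\ge0$, $ED(su)\le Ts^2/2$ and $\|D(su)\|_{L^6}\lesssim Ts^2$.

(ii) For every real random variable $\omega=\omega(u)$ in $L^6$,
$$E\phi\big(x+\omega u-E[\omega u]\big)-\phi(x)\lesssim T\|\omega\|_{L^6}^2.$$

For $f\in\mathcal F$, the function $f_\mu$ is admissible, and part (i) gives $f\le f_\mu\le f+\mu^2T/2$. In place of a variance assumption we use the quantity
$$\sigma^2(z)=\|\nabla f_\mu(z)\|^2+\mu^2T^2.$$

**Lemma 2.** There is a universal $C_1\ge1$ with the following property. Let $f\in\mathcal F$. Call the oracle successively at square-integrable points $w_j$, each determined by earlier calls, using $t_j$ directions. Put $\xi_j=g_\mu(w_j)-\nabla f_\mu(w_j)$. For finitely many deterministic weights $a_j$, let
$$W=\sum_ja_j\xi_j,\qquad s=\sum_j\frac{a_j^2}{t_j}E\sigma^2(w_j).$$
Then, for every deterministic admissible $\phi$ and deterministic $x$,
$$E\phi(x+W)\le\phi(x)+C_1Ts,\qquad\|W\|_{\rm dir}^2\le C_1s,\qquad E\|W\|^2\le C_1ns.$$

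From now on, $C_0=12C_1$.

## 3 ZO methods as approximations of FO methods

Assumptions 1 and 2 hold throughout this section. We write
$$\Delta_\mu=\Delta+\mu^2T^2\tau.$$

### 3.1 Gradient descent

As in [FBS26, Section 3.3], ZO-GD differentiates the regulariser exactly:
$$\tilde z_{j+1}=c\tilde z_j-hg_\mu(\tilde z_j),\qquad\tilde z_0=0.\tag{3}$$
For $\beta=0$ this is ordinary ZO-GD. Step $j$ uses $t_j$ directions. We first bound the discounted noise that the method injects.

**Lemma 3.** If $t_i\ge C_0hT$ for all $i<k$, then for every $j\le k$,
$$h\sum_{i<j}c^{j-1-i}E\sigma^2(\tilde z_i)\le3\Delta_\mu.$$

The ZO–FO gap is governed by
$$G=\mu^2T\tau+\frac ht\,\Delta_\mu\min\{n,T\tau\}.\tag{4}$$

**Theorem 1.** Let $t>0$, and suppose that $t_j\ge\max\{C_0hT,\ c^{k-1-j}t\}$ for all $j<k$. This includes a constant $t_j=t\ge C_0hT$. Then
$$\|E\tilde z_k-z_k\|^2\le\|\tilde z_k-z_k\|_{\rm dir}^2\lesssim G,\qquad E\|\tilde z_k-z_k\|^2\lesssim\mu^2T\tau+\frac ht\Delta_\mu n.$$

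Every term of (4) is necessary, even for the mean alone.

**Theorem 2.** Let $n\ge4$, $\mu>0$ and $t_j=t\ge C_0hT$. There is an $f\in\mathcal F$, depending on $k$ only through $\tau$, such that
$$\|E\tilde z_k-z_k\|^2\gtrsim G.$$
There is also an $f\in\mathcal F$ with $E\|\tilde z_k-z_k\|^2\gtrsim\frac ht\Delta_\mu n$.

Thus averaging replaces $n$ by $\min\{n,Tkh,T/\beta\}$. Without regularisation, this factor grows linearly with $k$ until the full dimension returns.

For $\beta>0$, the GD map is a $c$-contraction. Theorem 1 then gives the ISS estimate
$$\|E\tilde z_k-z^*\|\le(1-h\beta)^k\|z^*\|+O(\sqrt G).$$
By Theorem 2, the worst-case limiting radius is of order exactly $\sqrt G$, evaluated at $\tau=1/\beta$.

### 3.2 Nesterov's accelerated gradient

The condition in [FBS26, Lemma 4] restricts the momentum to $O(\beta^2/L^2)$, which excludes acceleration. We use the standard momentum [Nes18]. For $0<\beta\le L$, let $\alpha=\sqrt{h\beta}$ and $X_{-1}=X_0=0$, and define ZO-NAG by
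$$Y_j=X_j+\frac{1-\alpha}{1+\alpha}(X_j-X_{j-1}),\qquad X_{j+1}=cY_j-hg_\mu(Y_j).\tag{5}$$

**Theorem 3.** Suppose each step uses $t\ge C_0T/\beta$ directions, and evaluate $\Delta_\mu$ at $\tau=1/\beta$. For all $k\ge0$,
$$\|X_k-z^*\|_{\rm dir}^2\lesssim(1-\alpha)^k\frac\Delta\beta+\frac{\mu^2T}\beta+\frac{\alpha T\Delta_\mu}{\beta^2t}.$$

Neither the hypothesis nor the bound involves $n$. Take $\mu$ small and $k=\lceil\alpha^{-1}\log(\beta t/(\alpha T))\rceil$. After $N=k(t+1)$ evaluations, the squared error is
$$O\Big(\frac{T\Delta}{\beta^2N}\log\frac{\beta N}T\Big).$$
The next result shows that this is optimal up to the logarithm when $N\le10^{-5}n$.

### 3.3 Arbitrary ZO methods

An *$N$-query method* is a measurable randomised procedure that evaluates $f$ exactly at no more than $N$ adaptively chosen points of $\mathbb R^n$ and returns a vector $X$. It knows all the parameters. Since $\beta$ is known, evaluating $F$ is equivalent to evaluating $f$. In this subsection, $k=\infty$ is allowed when $\beta>0$.

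**Theorem 4.** Let $1\le N\le10^{-5}n$. For every $N$-query method there is an infinitely differentiable $f\in\mathcal F$ such that
$$\|EX-z_k\|^2+e^{-N}\|\operatorname{Cov}X\|\ \gtrsim\ \Delta\tau\min\Big\{1,\frac{T\tau}N\Big\}.$$
The left side is read as $+\infty$ if $X$ is not square integrable.

The reason is geometric. With high probability, a query that advances a unit distance along an unknown direction has norm $\Omega(\sqrt{n/N})$. GD therefore travels through a wide region that the method does not see. Curvature $T/n$ in each coordinate is enough to hide a change of the loss in that region.

**Theorem 5.** Let $h=1/(4L)$ and $1\le N\le10^{-5}n$. Then
$$\inf_{N\text{-query methods}}\ \sup_{f\in\mathcal F}\ \|X-z_k\|_{\rm dir}^2\ \asymp\ \Delta\tau\min\Big\{1,\frac{T\tau}N\Big\}.$$
For a universal $C_2$, the upper bound is attained by $X=0$ if $N<C_2T\tau$. Otherwise it is attained by ZO-GD, with parameters that do not depend on $n$.

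Some restriction $N=O(n)$ is necessary, because coordinate differences reproduce $k$ steps of GD to any accuracy with $k(n+1)$ evaluations.

## 4 Examples

### 4.1 Logistic regression

Let $f$ be an average of terms $\log(1+e^{-\langle a_i,z\rangle})$ with $\|a_i\|\le1$. We may take $L=T=1/4$ and $\Delta=\log2$ in every dimension. Use one direction per step, with $h\le4/C_0$, $\tau\ge4$ and $\mu^2\le\min\{h,1/\tau\}$. For every unit test vector $v$, Theorem 1 gives
$$E\big(\langle v,\tilde z_k\rangle-\langle v,z_k\rangle\big)^2\lesssim h\tau.$$
This bound on the predictions of a single run is independent of the number of features.

### 4.2 The two extreme trace bounds

Let $\kappa=L/\beta\geq1$, and seek $\|X-z^*\|_{\rm dir}^2\le\varepsilon^2\Delta/\beta$ with $\varepsilon$ below a universal constant. NAG achieves this with $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. Even in the most favourable case $T=L$, Theorem 4 requires $\Omega(\min\{n,\kappa/\varepsilon^2\})$ function values. A dimension-free query bound therefore loses both acceleration and linear convergence.

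At the other extreme, $T=nL$ imposes no trace condition, as in [FBS26]. Theorems 1 and 2 then show that the mean and a single run have the same worst-case order of error. By Theorem 4, a method with at most $10^{-5}n$ evaluations improves on the worst-case bias of $X=0$ by at most a constant factor, unless its variance is exponential in $n$.

## 5 Conclusion and future directions

For convex losses, averaging ZO-GD replaces the dimension by $\min\{n,T\tau\}$. For budgets below a small multiple of $n$, the resulting directional error is optimal among all ZO methods. Our upper bounds use convexity, so they do not cover neural network losses. It also remains open whether the condition $t\gtrsim T/\beta$ in Theorem 3 can be weakened, and what the minimax error is for budgets between $n$ and $kn$.

## A Comparison with prior work and basic facts

### A.1 Comparison

| Reference | Objective | Quantity | Result |
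|---|---|---|---|
| [FBS26] | strongly convex, possibly after regularisation | mean iterate | upper bound depending on $n$ |
| [SZL+26] | quadratic | mean and second moment | exact stability thresholds |
| [WZZ+26] | smooth, strongly convex | function value | lower bound for deterministic methods |
| This work | convex loss, Hessian trace at most $T$, $\beta\ge0$ | mean and directional error | sharp for ZO-GD; minimax for $N\le10^{-5}n$ |

### A.2 Basic facts

A nonnegative function $\phi$ with $L$-Lipschitz gradient satisfies
$$\|\nabla\phi\|^2\le2L\phi.\tag{6}$$

Let $\phi$ be admissible and let $\gamma=\nabla\phi(w)$. Convexity, smoothness and $hL/(2c)\le1/6$ give
$$\phi(cw-h\gamma)\le c\,\phi\big(w-\tfrac hc\gamma\big)+(1-c)\phi(0)\le c\,\phi(w)+(1-c)\phi(0)-\tfrac56h\|\gamma\|^2.\tag{7}$$

Each step of (2) decreases $F$ by at least $\frac h2\|\nabla F(z_j)\|^2$. Hence $\frac\beta2\|z_j\|^2\le\Delta$ and $h\sum_i\|\nabla F(z_i)\|^2\le2\Delta$. With Cauchy–Schwarz, this yields
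$$\|z_j\|^2\le2\Delta\min\{jh,1/\beta\}.\tag{8}$$

For the lower bounds, put
$$b=\frac1{8\tau},\qquad\ell=\Big\lceil\frac\tau{4h}\Big\rceil.$$
Since $\tau/h\ge4$, we have $2\ell\le k$. If $\rho\in[c-2hb,c]$, then $1-\rho\le5h/(4\tau)$. Bernoulli's inequality gives $\rho^i\ge2/3$ for $i<\ell$. Therefore
$$hb\sum_{i<k}\rho^i\le\frac18,\qquad hb\sum_{i<\ell}\rho^i\ge\frac1{48}.\tag{9}$$

The oracle grows at most linearly in $z$ and polynomially in the directions. All iterates of (3) and (5) thus have finite moments of every order.

## B Proofs of Section 2

**Proof of Lemma 1.** (i) Gaussian integration by parts applies to the Lipschitz map $\nabla\phi$. For $s>0$ it gives
$$\frac d{ds}E\phi(x+su)=s\,E\operatorname{tr}\nabla^2\phi(x+su)\le sT.$$
Integrating proves the first bound.

By (6), $\sqrt D$ is $\sqrt{L/2}$-Lipschitz. Gaussian concentration states that a $\Lambda$-Lipschitz function of $u$ differs from its mean by $O(\Lambda)$ in $L^{12}$. Hence $\|\sqrt{D(su)}\|_{L^{12}}\lesssim s\sqrt T+s\sqrt L$. As $L\le T$, the second bound follows.

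(ii) We may assume $s_0=\|\omega\|_{L^6}>0$. Put $\omega_+=\max\{|\omega|,s_0\}$ and $H(s)=D(su)+D(-su)$. Since $D$ is convex and minimal at $0$, the function $H$ is nondecreasing on $[0,\infty)$. Therefore
$$D(\omega u)\le H(\omega_+)\le3\omega_+^3\int_{\omega_+}^\infty\frac{H(s)}{s^4}\,ds\le3\omega_+^3\int_{s_0}^\infty\frac{H(s)}{s^4}\,ds.$$
Cauchy–Schwarz, Minkowski's inequality and part (i) give
$$ED(\omega u)\lesssim s_0^3\int_{s_0}^\infty Ts^{-2}\,ds=Ts_0^2.$$

The vector $m=E[\omega u]$ has norm at most $\|\omega\|_{L^2}\le s_0$. The Lipschitz bound on $\sqrt D$ gives $D(\omega u-m)\le2D(\omega u)+Ls_0^2$. Since $\omega u-m$ is centred, the left side of (ii) equals $ED(\omega u-m)$, and the claim follows. ∎

**Proof of Lemma 2.** Write $\delta(z,u)=\langle\nabla f(z),u\rangle+r(u)$. Lemma 1(i) gives $\|r\|_{L^6}\lesssim\mu T$. Also,
$$\|\nabla f_\mu(z)-\nabla f(z)\|=\|E[ru]\|\le\|r\|_{L^2}.$$
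Together these imply $\|\delta(z,u)\|_{L^6}^2\lesssim\sigma^2(z)$.

Reveal the directions one at a time. Then $W$ is a sum of martingale differences $\omega u-E[\omega u\mid\text{past}]$, where $\omega=a_j\delta(w_j,u)/t_j$. Call $j$ contributes $t_j$ of them. Apply Lemma 1(ii) conditionally to each difference, at the base point $x$ plus all earlier differences. Summing gives the first bound.

For a unit vector $v$, we have $E[\delta^2\langle v,u\rangle^2]\le\sqrt3\,\|\delta\|_{L^4}^2$. Orthogonality of martingale differences gives the second bound. Summing it over an orthonormal basis gives the third. ∎

## C Proofs of Section 3

**Proof of Lemma 3.** Write $\sigma_j^2=E\sigma^2(\tilde z_j)$ and $\psi_j=f_\mu(0)-Ef_\mu(\tilde z_j)$. Then $\psi_0=0$ and $\psi_j\le\Delta+\mu^2T/2$. Apply (7) to $f_\mu$, and apply Lemma 2 conditionally to step $j$. This gives
$$\psi_{j+1}\ge c\psi_j+\tfrac56h(\sigma_j^2-\mu^2T^2)-\frac{C_1Th^2}{t_j}\sigma_j^2\ge c\psi_j+\tfrac h2\sigma_j^2-\tfrac56h\mu^2T^2.$$
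Iterating and using $T\tau\ge1$,
$$h\sum_{i<j}c^{j-1-i}\sigma_i^2\le2\Delta+\mu^2T+\tfrac53\mu^2T^2\tau\le3\Delta_\mu.\qquad∎$$

**Proof of Theorem 1.** Let $\xi_i=g_\mu(\tilde z_i)-\nabla f_\mu(\tilde z_i)$ and $\sigma_i^2=E\sigma^2(\tilde z_i)$. Define
$$W_j=-h\sum_{i<j}c^{j-1-i}\xi_i,\qquad s_j=h^2\sum_{i<j}\frac{c^{2(j-1-i)}}{t_i}\sigma_i^2.$$
For $j\le k$, Lemma 3 gives
$$s_j\le3c^{j-k}\frac ht\Delta_\mu,\qquad\text{and}\qquad s_j\le3\frac ht\Delta_\mu\ \text{ if }t_i\equiv t.\tag{10}$$

Consider the deterministic admissible functions
$$\phi_j(z)=f_\mu(z)-f(z_j)-\langle\nabla f(z_j),z-z_j\rangle.$$
They satisfy $\phi_j\ge0$ and $\phi_j(z_j)\le\mu^2T/2$. Put $\gamma_j=\nabla\phi_j(\tilde z_j)$. For any vector $d$, convexity gives
$$\langle\gamma_j,d\rangle\ge\phi_j(\tilde z_j)-\phi_j(\tilde z_j-d).$$
Combining this with (6) and $hL\le c\le1$, we obtain
$$\|cd-h\gamma_j\|^2\le c^2\|d\|^2+2h\,\phi_j(\tilde z_j-d).\tag{11}$$

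The error $e_j=\tilde z_j-z_j$ obeys $e_{j+1}=ce_j-h\gamma_j-h\xi_j$. We use (11) in two ways.

First take $d=e_j$. Since $\xi_j$ is conditionally centred, Lemma 2 gives
$$E\|e_{j+1}\|^2\le c^2E\|e_j\|^2+h\mu^2T+C_1nh^2\sigma_j^2/t_j.$$
Hence $E\|e_k\|^2\le\mu^2T\tau+C_1ns_k$. With (10), this proves the second claim. It also proves the first claim when $n\le T\tau$.

Next take $d=d_j:=e_j-W_j$. Then $d_{j+1}=cd_j-h\gamma_j$ and $\tilde z_j-d_j=z_j+W_j$. Since $z_j$ and $\phi_j$ are deterministic, Lemma 2 applies to $\phi_j(z_j+W_j)$. It yields
$$E\|d_{j+1}\|^2\le c^2E\|d_j\|^2+h\mu^2T+2C_1hTs_j.$$
By (10) and $c\ge3/4$,
$$E\|d_k\|^2\le\mu^2T\tau+6C_1T\,\frac ht\Delta_\mu\cdot h\sum_{j<k}c^{k-2-j}\le\mu^2T\tau+8C_1T\tau\,\frac ht\Delta_\mu.$$
Finally, $\|e_k\|_{\rm dir}^2\le2E\|d_k\|^2+2C_1s_k$ and $T\tau\ge1$. This proves the first claim when $T\tau\le n$. ∎

**Proof of Theorem 2.** The instance converts the size of the noise in many coordinates into a drift in one coordinate.

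*The instance.* Write $z=(p,x,y,w)$ with $p,x\in\mathbb R$ and $y\in\mathbb R^{\lfloor n/2\rfloor-1}$. The block $w$ contains the remaining coordinates. Both $y$ and $w$ have dimension at least $n/5$. Let $K=\{(p,Y):p\ge\|Y\|\}$ and $R^2=2\Delta/b$. For $0<\varepsilon\le1$ and $0<\theta\le\sqrt{T\tau/n}$, set
$$f(z)=\frac b2(x-R)^2+\frac T{4n}\|w\|^2+\frac{\varepsilon b}2\operatorname{dist}\big((p,\theta y),K\big)^2.$$

Half the squared distance to a closed convex set is convex and has a $1$-Lipschitz gradient. Hence, almost everywhere,
$$0\preceq\nabla^2f\preceq\operatorname{diag}\big(\varepsilon b,\ b,\ \varepsilon b\theta^2I,\ \tfrac T{2n}I\big).$$
The diagonal entries are at most $L$, and their sum is at most $T/4+T/8+T/2$. Also $f\ge0$ and $f(0)=\Delta$. Thus $f\in\mathcal F$.

GD keeps $p=0$ and $y=0$. Below, $p_j,x_j,y_j$ denote the components of $\tilde z_j$, and superscripts denote blocks of other vectors.

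*The drift.* The first coordinate of the projection of $(p,Y)$ onto $K$ is $\max\{0,\ p,\ (p+\|Y\|)/2\}$. Therefore $-\partial_pf\ge\frac{\varepsilon b}2(\theta\|y\|-p)$. With $u$ independent of $\tilde z_j$,
$$Ep_{j+1}\ge\Big(c-\frac{h\varepsilon b}2\Big)Ep_j+\frac{h\varepsilon b\theta}2E\|y_j+\mu u^y\|.$$
By symmetry of $u$, the last expectation is at least both $E\|y_j\|$ and $\mu E\|u^y\|$. Iterate, keep the last $\ell$ forcing terms, and use (9):
$$Ep_k\ge\frac{\varepsilon\theta}{96}\max\Big\{\mu E\|u^y\|,\ \min_{\ell\le j\le k}E\|y_j\|\Big\}.\tag{12}$$
We have $E\|u^y\|\gtrsim\sqrt n$. The choice $\varepsilon=1$, $\theta^2=T\tau/n$ therefore gives $(Ep_k)^2\gtrsim\mu^2T\tau$, the first term of $G$.

For the second term, take $\theta^2=\min\{1,T\tau/n\}$ and put $M=\sqrt{nh\Delta_\mu/t}$. We show that $E\|y_j\|\gtrsim M$ for $\ell\le j\le k$, provided $\varepsilon$ is a small universal constant.

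*One sample.* Fix $z$ and let $\zeta(u)=\delta(z,u)u^y$. If $u'$ has the same law as $u$, the triangle inequality gives
$$E\|\zeta-E\zeta\|\ge\tfrac12E\|\zeta(u)-\zeta(u')\|.$$

- Reversing the sign of $u^x$ gives the lower bound $b|x-R|\,E|u^x|\,E\|u^y\|$.
- Convexity gives $\delta(z,u)+\delta(z,-u)\ge\frac{\mu T}{2n}\|u^w\|^2$. Taking $u'=-u$ thus gives the lower bound $\frac{\mu T}{20}E\|u^y\|$.

Now $Ex_{j+1}=(c-hb)Ex_j+hbR$, so (9) gives $E|x_j-R|\ge7R/8$ for $j\le k$. Hence the $y$-block of every centred sample in the first $k$ steps has expected norm
$$\gtrsim\sqrt n\,(bR+\mu T)\asymp\sqrt{n\Delta_\mu/\tau}.\tag{13}$$

*The accumulated noise.* Let $W_j$ be as in the proof of Theorem 1. Write $W_j^y$ as a sum of martingale differences $D_i$, one for each sampled direction. Burkholder's inequality for Hilbert-space-valued martingales [Bur88], with exponent $3/2$, states that
$$\Big\|\big(\textstyle\sum_i\|D_i\|^2\big)^{1/2}\Big\|_{L^{3/2}}\le2\,\Big\|\sum_iD_i\Big\|_{L^{3/2}}.$$
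By Jensen's inequality, the left side is at least $(\sum_i(E\|D_i\|)^2)^{1/2}$. For $j\ge\ell$, at least $\ell t$ samples have weight at least $2h/(3t)$. So (13) gives $\|W_j^y\|_{L^{3/2}}\gtrsim M$.

Lemma 2 and (10) give $\|W_j^y\|_{L^2}\lesssim M$ for all $j\le k$. Cauchy–Schwarz gives $\|Z\|_{L^{3/2}}^3\le\|Z\|_{L^1}\|Z\|_{L^2}^2$ for any $Z$. We conclude that
$$E\|W_j^y\|\gtrsim M\qquad(\ell\le j\le k).\tag{14}$$
None of these constants depends on $\varepsilon$.

*The restoring force.* The function $f_\mu$ is even in $y$, and its $yy$ Hessian block has norm at most $\varepsilon b$. Hence $\|\nabla_yf_\mu(z)\|\le\varepsilon b\|y\|$. From
$$y_j-W_j^y=-h\sum_{i<j}c^{j-1-i}\nabla_yf_\mu(\tilde z_i)$$
and (9), we get
$$E\|y_j-W_j^y\|\le\frac\varepsilon8\max_{i\le k}E\|y_i\|.$$
This implies first that $\max_{i\le k}E\|y_i\|\lesssim M$, and then that $E\|y_j-W_j^y\|\lesssim\varepsilon M$. For a small universal $\varepsilon$, (14) yields $E\|y_j\|\gtrsim M$ for $\ell\le j\le k$.

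The case $j=k$ proves the second claim of the theorem. By (12),
$$(Ep_k)^2\gtrsim\theta^2M^2=\frac ht\Delta_\mu\min\{n,T\tau\}.$$
Choosing the instance that corresponds to the larger term of $G$ proves the first claim. ∎

**Proof of Theorem 3.** Put $x_j=X_j-z^*$ and $w_j=Y_j-z^*$, and define
$$\phi(x)=f_\mu(z^*+x)-f(z^*)-\langle\nabla f(z^*),x\rangle.$$
This function is admissible and nonnegative, and $\phi(0)\le\mu^2T/2$. Let $\gamma_j=\nabla\phi(w_j)$, $\xi_j=g_\mu(Y_j)-\nabla f_\mu(Y_j)$ and $\sigma_j^2=E\sigma^2(Y_j)$.

Define $v_j$ by $x_j=(1-\alpha)x_{j-1}+\alpha v_j$. Since $\nabla f(z^*)=-\beta z^*$ and $c=1-\alpha^2$, the method (5) becomes
$$(1+\alpha)w_j=x_j+\alpha v_j,\qquad x_{j+1}=cw_j-h(\gamma_j+\xi_j),\qquad v_{j+1}=(1-\alpha)v_j-\tfrac\alpha\beta(\gamma_j+\xi_j).$$
Split $v_j=d_j+V_j$, where $V_0=0$ and $V_{j+1}=(1-\alpha)V_j-\frac\alpha\beta\xi_j$. The parameter $s$ of Lemma 2 associated with $V_j$ satisfies
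$$s_0=0,\qquad s_{j+1}=(1-\alpha)^2s_j+\frac h{\beta t}\sigma_j^2.$$

We use the Lyapunov function
$$\mathcal L_j=E\phi(x_j)+\tfrac\beta2E\|d_j\|^2+C_1Ts_j.$$
For its first term, (7) and Lemma 2 give
$$E\phi(x_{j+1})\le cE\phi(w_j)+\alpha^2\phi(0)-\tfrac56hE\|\gamma_j\|^2+C_1Th^2\sigma_j^2/t.$$
For its second term, note that $\alpha d_j=(w_j-x_j)+\alpha(w_j-V_j)$. By convexity,
$$\alpha\langle\gamma_j,d_j\rangle\ge(1+\alpha)\phi(w_j)-\phi(x_j)-\alpha\phi(V_j).$$
Expanding $d_{j+1}=(1-\alpha)d_j-\frac\alpha\beta\gamma_j$ therefore gives
$$\tfrac\beta2\|d_{j+1}\|^2\le(1-\alpha)^2\tfrac\beta2\|d_j\|^2-c\phi(w_j)+(1-\alpha)\big[\phi(x_j)+\alpha\phi(V_j)\big]+\tfrac h2\|\gamma_j\|^2.$$

Lemma 2 gives $E\phi(V_j)\le\phi(0)+C_1Ts_j$. Add the three recursions, and use $\alpha(1-\alpha)+(1-\alpha)^2=1-\alpha$ and $h\le1/\beta$:
$$\mathcal L_{j+1}\le(1-\alpha)\mathcal L_j+\alpha\phi(0)-\tfrac h3E\|\gamma_j\|^2+\frac{2C_1Th}{\beta t}\sigma_j^2.$$
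Since $\nabla f_\mu(Y_j)=\gamma_j-\beta z^*$, (8) gives $\sigma_j^2\le2E\|\gamma_j\|^2+4\beta\Delta_\mu$. The condition $t\ge12C_1T/\beta$ makes the total coefficient of $E\|\gamma_j\|^2$ nonpositive. Also,
$$\mathcal L_0=f_\mu(0)-F(z^*)\le\Delta+\mu^2T/2.$$
Consequently,
$$\mathcal L_j\le(1-\alpha)^j\Delta+\mu^2T+8C_1\frac{\alpha T}{\beta t}\Delta_\mu.$$

As $T\ge\beta$, we have $\|v_j\|_{\rm dir}^2\le2E\|d_j\|^2+2C_1s_j\lesssim\mathcal L_j/\beta$. Finally,
$$x_k=(1-\alpha)^kx_0+\alpha\sum_{j=1}^k(1-\alpha)^{k-j}v_j.$$
The claim follows from the triangle inequality, (8), and the bound $\alpha\sum_{j\le k}(1-\alpha)^{k-j/2}\le2(1-\alpha)^{k/2}$. ∎

**Proof of Theorem 4.** Replacing $f$ by $R^2f(\cdot/R)$ preserves admissibility. It multiplies the loss gap by $R^2$ and the GD iterates by $R$. We may therefore assume $\Delta=b$, so that $\Delta\tau=1/8$. Put
$$m=n-1,\qquad\nu=\sqrt{N/m},\qquad\theta=\min\{1,T\tau/N\}^{1/2}.$$
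The budget assumption gives $\nu<1/300$. We must prove a lower bound of order $\theta^2$.

*The instances.* Fix three smooth functions of one variable:

- $\chi_1$ has compact support, and $\chi_1(P)=P$ on $[-1,1]$.
- $\chi_2\ge0$ vanishes for $S\le1/200$ and equals $1$ for $S\ge1/100$.
- $\chi_3$ equals $1$ for $r\le1/1200$ and vanishes for $r\ge1/600$.

On $\mathbb R\times\mathbb R\times\mathbb R^m$, let
$$B(P,S,Y)=\varepsilon\,\chi_1(P)\,\chi_2(S)\,\chi_3(\|Y\|).$$
The Hessian of $\chi_3(\|Y\|)$ has eigenvalues $\chi_3''(r)$ and $\chi_3'(r)/r$, where $r=\|Y\|$. These are bounded independently of $m$. So a universal $\varepsilon>0$ ensures that $|B|\le1/2$, $\|\nabla B\|\le1/2$ and $\|\nabla^2B\|\le1$.

For a unit vector $a\in\mathbb R^m$ and $z=(p,y)\in\mathbb R\times\mathbb R^m$, define
$$f_a(z)=\frac b2\Big[p^2+(\langle a,y\rangle-1)^2+\theta^2\nu^2\|y\|^2\Big],$$
$$f_a^\pm(z)=f_a(z)\mp b\theta^2B\big(p/\theta,\ \langle a,y\rangle,\ \nu y\big).$$
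In a direction $(p',y')$, the second derivative of the added term has absolute value at most
$$b\big[p'^2+\theta^2\langle a,y'\rangle^2+\theta^2\nu^2\|y'\|^2\big].$$
Hence $0\preceq\nabla^2f_a^\pm\preceq2\nabla^2f_a$. The Hessian has norm at most $4b\le L$ and trace at most $2b(2+\theta^2N)\le T$. Moreover, $f_a^\pm(0)=b/2$ and $f_a^\pm\ge-b/2$. Thus $f_a^\pm\in\mathcal F$.

*GD separates the two instances.* We claim that for $j\le k$ the GD iterates on $f_a^\pm$ have the form $(\theta P_j,S_ja)$, with $|P_j|\le1/16$ and $0\le S_j\le3/16$. Near such a point $\chi_3=1$, because $3\nu/16<1/1200$. The update there is
$$S_{j+1}=\big(c-hb(1+\theta^2\nu^2)\big)S_j+hb\,(1\pm\theta^2\partial_SB),$$
$$P_{j+1}=(c-hb)P_j\pm hb\,\partial_PB.$$
Since $\|\nabla B\|\le1/2$, the claim follows by induction from (9).

The same recursion gives $S_j\ge1/96$ for $j\ge\ell$. Along the trajectory, $\partial_PB=\varepsilon\chi_2(S_j)$. This is nonnegative, and it equals $\varepsilon$ for $j\ge\ell$. As $k\ge2\ell$, (9) gives $\pm P_k\ge\varepsilon/48$. The first coordinates $p_k^\pm$ of the two GD iterates therefore satisfy
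$$p_k^+-p_k^-\ge\varepsilon\theta/24.\tag{15}$$
For $k=\infty$, this follows by taking the limit.

*The method rarely separates them.* Run the method on $f_a$, with $a$ uniform on the unit sphere and independent of the method's random seed. The answer to a query $(p,y)$ depends on $a$ only through $\langle a,y\rangle$.

Orthonormalise the $y$-parts of the successive queries to obtain $q_1,\dots,q_N$. If a query adds no new direction, or the method has stopped, choose a new orthogonal direction by a fixed measurable rule. Given the seed and $\langle a,q_1\rangle,\dots,\langle a,q_i\rangle$, the vector $q_{i+1}$ is determined. The remaining component of $a$ is then uniform on a sphere in the orthogonal complement of $q_1,\dots,q_i$.

By induction, $Z=\sum_{i\le N}\langle a,q_i\rangle^2$ has the law of $\sum_{i\le N}a_i^2$, which is $\mathrm{Beta}(N/2,(m-N)/2)$. Hence
$$EZ^N=\prod_{i<N}\frac{N+2i}{m+2i}\le(3\nu^2)^N,\qquad\Pr(Z>9\nu^2)\le3^{-N}\le e^{-N}.$$
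Fix an $a$ for which this event has probability at most $e^{-N}$ over the seed.

At any point where $f_a^\pm\ne f_a$, we have $\langle a,y\rangle>1/200>3\nu\|y\|$. If $Z\le9\nu^2$, no query is such a point. In that case, with the same seed, the runs on $f_a$, $f_a^+$ and $f_a^-$ coincide.

*Conclusion.* Let $X^\pm$ be the outputs on $f_a^\pm$ with a common seed. We may assume that both are square integrable. Let $U$ be the first coordinate of $X^+-X^-$. Since $\Pr(U\ne0)\le e^{-N}$, Cauchy–Schwarz gives $(EU)^2\le e^{-N}EU^2$. It follows that $(EU)^2\le2e^{-N}\operatorname{Var}U$. Writing $z_k^\pm$ for the two GD iterates, (15) yields
$$\frac{\varepsilon\theta}{24}\le\sum_\pm\Big(\|EX^\pm-z_k^\pm\|+\sqrt{2e^{-N}\|\operatorname{Cov}X^\pm\|}\Big).$$
At least one of the two instances therefore satisfies the stated bound. ∎

**Proof of Theorem 5.** The left side of Theorem 4 is at most $2\|X-z_k\|_{\rm dir}^2$. This proves the lower bound.

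For the upper bound, let $C_2=2C_0+17$ and $Q=N/(C_2T\tau)$. If $Q<1$, return $X=0$ and apply (8). Otherwise set
$$k'=\min\Big\{k,\ \Big\lceil\frac\tau h(1+\log Q)\Big\rceil\Big\},\qquad t=hTQ,\qquad\mu^2=\min\Big\{\frac\Delta{TQ},\ \frac\Delta{T^2\tau}\Big\}.$$
Run (3) for $k'$ steps with $t_j=\lceil\max\{C_0hT,\ c^{k'-1-j}t\}\rceil$, and return $X=\tilde z_{k'}$.

Since $hT\ge1/4$, the number of evaluations is at most
$$k'(C_0hT+2)+\frac{t\tau}h\le T\tau\big[(C_0+8)(2+\log Q)+Q\big]\le C_2T\tau Q=N.$$
The horizon at $k'$ is also $\tau$. Theorem 1 therefore gives $\|X-z_{k'}\|_{\rm dir}^2\lesssim\Delta\tau/Q$.

If $k'<k$, then $\tau=1/\beta$. Contractivity of GD and (8) give
$$\|z_{k'}-z_k\|\le c^{k'}\|z_{k-k'}\|\le Q^{-1}\sqrt{2\Delta\tau}.$$
In both cases $\|X-z_k\|_{\rm dir}^2\lesssim\Delta\tau/Q\asymp\Delta T\tau^2/N$. ∎
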